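# ESTIMATING THE INTEGRAL OF A SQUARED REGRESSION FUNCTION BY DECODING A LATIN HYPERCUBE SAMPLE

Claude

*Autonomous unpublished manuscript*

A function of two inputs is evaluated on a Latin hypercube sample of size $n$, and only the first input and the output are recorded. We study the estimation of the integrated squared regression function when the function lies in a known Hölder ball of order $s$ and its derivative in the unrecorded input is bounded below by a positive constant. For $s>2$, all but a vanishing fraction of the unrecorded strata can be recovered from the data, and the minimax rate is exactly $n^{-2(s+1)/(s+2)}$. This is faster than $n^{-3/2}$, whereas an i.i.d. sample permits nothing faster than $n^{-1/2}$. For $1<s<2$ the minimax rate is no faster than $n^{-1}$. The minimax exponent is therefore discontinuous at $s=2$.

*AMS subject classifications.* Primary 62G05; secondary 62C20, 62D05.

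*Key words and phrases.* Hidden permutation, integrated squared regression function, Latin hypercube sampling, minimax rate, phase transition.

## 1 Introduction

The Latin hypercube design of McKay, Beckman and Conover (1979) stratifies every input of a computer experiment, whether or not that input is used in the later analysis. Call the intervals $((i-1)/n,i/n)$, $1\le i\le n$, the *strata*. With two inputs the design is as follows:

(i) $\pi$ is a uniformly distributed permutation of $\{1,\dots,n\}$;

(ii) given $\pi$, the variables $X_1,U_1,\dots,X_n,U_n$ are independent, with $X_i$ uniform on stratum $\pi(i)$ and $U_i$ uniform on stratum $i$.

For $f:[0,1]^2\to\mathbb R$ put
$$Y_i=f(X_i,U_i),\qquad g(x)=\int_0^1f(x,u)\,du,\qquad \theta=\int_0^1g^2(x)\,dx .$$
The functional $\theta$ enters Stein's (1987) variance formula for the design, and it determines the first order Sobol' index of $X$ once the mean and variance of $f$ are known. We wish to estimate it from the unordered set
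$$\{(X_i,Y_i):1\le i\le n\}. \tag{1}$$
Neither the $U_i$ nor the labels $i$ are observed.

Owen (1992) estimated $\theta$ from one input and the output by nearest neighbour methods, in any dimension. Loh (1994) obtained the rate $n^{-1/2}$, with an explicit variance, when $g$ is Hölder of order greater than $1/4$. He showed that this variance is no larger than the information bound for i.i.d. sampling. The i.i.d. problem has since been studied in detail; see Da Veiga and Gamboa (2013), Klein and Rochet (2023) and Klein, Lagnoux, Rochet and Nguyen (2024). All of these results concern the constant in front of $n^{-1/2}$.

Loh's estimator benefits from the stratification of $U$ but never attempts to reconstruct it. We ask whether it can be reconstructed from (1), and what is gained if it can.

For $s>1$ let $\ell=\lceil s\rceil-1$. Let $\|f\|_s$ be the largest of the sup norms of the partial derivatives of $f$ of orders $0,\dots,\ell$ and the Hölder constants, with exponent $s-\ell$, of those of order $\ell$. For $M>1$ define
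$$\mathcal F_{s,M}=\{f:\ \|f\|_s\le M,\ \partial_2f\ge 1/M\}.$$
Thus $f(x,\cdot)$ is the conditional quantile function of $Y$ given $X=x$. Under i.i.d. sampling this is an ordinary smooth nonparametric model, and the minimax mean squared error for $\theta$ is at least $c/n$ for every $s$.

Under Latin hypercube sampling the model behaves quite differently. A candidate for $f$ assigns a value of $U$ to each observation, and these values must fall one in each stratum. This imposes about $n$ conditions. At resolution $1/n$ the class $\mathcal F_{s,M}$ has about $n^{2/s}$ degrees of freedom, which suggests a threshold at $s=2$.

In Section 2 we show that for $s>2$ the conditions determine $f$ to within $o(1/n)$, and we construct an estimator of $\theta$ with rate $n^{-2(s+1)/(s+2)}$. Section 3 shows that this rate cannot be improved even if the labels are revealed. It also shows that for $1<s<2$ the rate cannot be faster than $n^{-1}$. We do not determine the exact rate for $s\le2$. The longer proofs are in the Appendix.

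REMARK. Once the strata are known, the problem resembles boundary estimation [Korostelev and Tsybakov (1993)]. From Reiß and Selk (2017) we take the idea of correcting an upper envelope by counting the points beneath it, and the Bayes argument used for Theorem 2. The main work here is that the strata are not known. Shuffled regression [see Durot and Mukherjee (2024)] also has a hidden permutation, but there it conceals the pairing of covariates with responses, and in (1) that pairing is observed. Han and Niles-Weed (2024) use permanents to compare permuted samples with independent ones. Their bounds require overlapping component distributions, while our strata are disjoint and are blurred only by a single smooth random function. For this case we adapt the entropy method of Radhakrishnan (1997) and Linial and Luria (2014), together with the local nondeterminism technique of Berman (1973) and Pitt (1978).

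## 2 An envelope estimator

Let $s>2$. We call $\tilde f\in\mathcal F_{s,M}$ *Latin* if for each $1\le j\le n$ exactly one observation $(X,Y)$ satisfies
$$\tilde f(X,(j-1)/n)<Y<\tilde f(X,j/n).$$
We then say that $\tilde f$ places this observation in stratum $j$. The true $f$ is almost surely Latin.

To separate the two stages of the estimator we split the sample. An observation is *even* or *odd* according to the parity of $\lceil nX\rceil$. Call $\tilde f\in\mathcal F_{s,M}$ *admissible* if, for every multiple $j$ of 4 with $0<j<n$, each of the conditions
$$\tilde f(X,(j-\tfrac12)/n)\le Y\le\tilde f(X,j/n),\qquad \tilde f(X,j/n)\le Y\le\tilde f(X,(j+\tfrac12)/n)$$
holds for at most one even observation. Every Latin function is admissible.

Let $\mathcal C$ be the set of admissible functions whose sup distance from some Latin function is less than $1/(n\log n)$. Define, pointwise,
$$\bar f=\sup_{\tilde f\in\mathcal C}\tilde f,\qquad \bar D=\sup_{\tilde f\in\mathcal C}\partial_2\tilde f,\qquad \bar g(x)=\int_0^1\bar f(x,u)\,du. \tag{2}$$
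Being Latin and being admissible are open conditions, so the suprema may be taken over a countable dense subset of $\mathcal F_{s,M}$ and are measurable.

Let $J=\{j:0<j<n,\ j\equiv2 \pmod 4\}$. For $j\in J$, let $A_j$ be the event that some observation satisfies
$$\bar f(X,(j-\tfrac34)/n)\le Y\le\bar f(X,(j-\tfrac14)/n).$$
Our estimator is
$$\hat\theta_n=\int_0^1\bar g^2(x)\,dx-\frac{32}{n^2}\sum_{j\in J}Q_j, \tag{3}$$
where
$$Q_j=1_{A_j}\sum_{(X,Y)\ \mathrm{odd}}\bar g(X)\,\bar D(X,j/n)\,1\{\bar f(X,(j-\tfrac18)/n)<Y\le\bar f(X,j/n)\}.$$

Since $\bar f\ge f$, the curve $\bar f(\cdot,j/n)$ reaches slightly into the true stratum $j+1$. On $A_j$ the point of stratum $j$ has been seen well below this curve. A point just beneath the curve must then belong to stratum $j+1$, and the frequency of such points measures the excess of $\bar f$ over $f$.

**Theorem 1** *Let $s>2$ and $M>1$. Then, uniformly over $f\in\mathcal F_{s,M}$,*
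$$E(\hat\theta_n-\theta)^2=O(n^{-4(s+1)/(s+2)}),\qquad E\|\bar f-f\|_2^2=O(n^{-4s/(s+2)}).$$

The same arguments show how much of the hidden permutation is recovered.

**Corollary 1** *Let $s>2$ and $M>1$, and let $N_n$ be the largest number of observations that any Latin function places in a wrong stratum. Then, uniformly over $f\in\mathcal F_{s,M}$,*
$$EN_n=O(n^{(6-s)/(s+2)}\log^2n)=o(n).$$
*In particular, if $s>6$, then with probability tending to one every Latin function recovers $\pi$ exactly.*

REMARK. For comparison, at $f(x,u)=x+u$ the estimator of Loh (1994) has mean squared error asymptotic to $1/(36n)$. On the other hand, his estimator is simple to compute and needs neither monotonicity nor smoothness in $u$. Ours requires $s$ and $M$, and we make no claim that it can be computed quickly.

## 3 On minimax lower bounds

From now on $c$ and $C$ denote positive constants, depending at most on $s$ and $M$, which may change from line to line, and $n$ is sufficiently large. When a small constant $c_0$ is to be chosen, $C$ does not depend on it. Fix a smooth function $\psi$ with compact support in $(0,1)^2$ and integral 1. For a function $\alpha$ on $[0,1]^2$ and a square $B$, let $\alpha_B$ be the copy of $\alpha$ obtained by mapping $[0,1]^2$ onto $B$, extended by zero.

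Consider first i.i.d. sampling. For $f=u$ and $f=u+n^{-1/2}\psi$, the densities of $(X,Y)$ are $1$ and $1+O(n^{-1/2})$ on the unit square, while the values of $\theta$ differ by $n^{-1/2}+O(1/n)$. Le Cam's two point argument gives the bound $c/n$ quoted in Section 1.

We return to Latin hypercube sampling.

**Theorem 2** *Let $s>2$ and $M>1$. For all estimators $\tilde\theta_n$ and $\tilde f_n$ based on (1) and the labels $i$,*
$$\sup_{\mathcal F_{s,M}}E(\tilde\theta_n-\theta)^2\ge cn^{-4(s+1)/(s+2)},\qquad \sup_{\mathcal F_{s,M}}E\|\tilde f_n-f\|_2^2\ge cn^{-4s/(s+2)}.$$

PROOF. Put $b=\lceil n^{s/(s+2)}\rceil/n$ and $a=c_0b^s$. Let $B$ range over the $\lfloor1/b\rfloor^2$ squares of the grid of mesh $b$ that lie in $[0,1]^2$. Take
$$f=u+a\sum_B\varepsilon_B\psi_B$$
with independent uniform signs $\varepsilon_B$. For small $c_0$ this function is in $\mathcal F_{s,M}$.

Given the $X_i$, each $Y_i$ depends on at most one sign, so the signs are independent a posteriori. Changing $\varepsilon_B$ changes the law of each affected $Y_i$ by at most $C(na+a/b)\le Cna$ in total variation, and $nb^2$ observations are affected on average. The expected total variation distance is thus at most $Cn^2ab^2\le Cc_0$, which we make less than $1/2$. Hence $E\operatorname{Var}(\varepsilon_B\mid\text{data})\ge1/2$.

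Since $\theta=\frac14+ab^2\sum_B\varepsilon_B+O(a^2)$ and $a=o(b)$, the Bayes risk for $\theta$ is at least $ca^2b^2$. The Bayes risk for $f$ is at least $ca^2$. $\square$

So for $s>2$ the loss of the labels has no effect on the minimax rates. The next theorem shows that the rates change abruptly at $s=2$.

**Theorem 3** *Let $1<s<2$ and $M>1$. For all estimators $\tilde\theta_n$ and $\tilde f_n$ based on (1),*
$$\sup_{\mathcal F_{s,M}}E(\tilde\theta_n-\theta)^2\ge cn^{-2},\qquad \sup_{\mathcal F_{s,M}}E\|\tilde f_n-f\|_2^2\ge cn^{-1}.$$

In terms of root mean squared error, the minimax exponent for $\theta$ jumps from at most $1$ to more than $3/2$ as $s$ crosses 2. The exponent for $f$ jumps from at most $1/2$ to more than $1$.

## 4 Appendix

Write $L=\log n$. For $s>2$ put
$$\rho_n=n^{-2s/(s+2)},\qquad \delta_n=\rho_nL,\qquad \kappa_n=\delta_n^{1-1/s}.$$
Note that $n\delta_n$ and $\kappa_n\rho_n^{-1/2}$ tend to zero faster than some negative power of $n$.

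Extend each $\tilde f\in\mathcal F_{s,M}$ to $[0,1]\times\mathbb R$ so that $1/(2M)\le\partial_2\tilde f\le C$ and the $C^s$ norm on each compact set is bounded uniformly in $\tilde f$. To do so, take a bounded $C^s$ extension and add a fixed smooth nondecreasing function of $u$ that vanishes on $[0,1]$ and is steep outside a small neighbourhood of it. With the true $f$ fixed, associate with $\tilde f$ the function $G$ on $[0,1]^2$ defined by
$$\tilde f(x,G(x,u))=f(x,u).$$
Then
$$\|G\|_s\le C,\qquad c\le\partial_2G\le C,\qquad c|G-u|\le|\tilde f-f|\le C|G-u|. \tag{4}$$
We call $nG(X_i,U_i)$ the *level* of point $i$. Thus $\tilde f$ is Latin exactly when one level falls in each interval $(j-1,j)$, $1\le j\le n$.

PROOF OF THEOREM 1. Let $\mathcal C^*$ be the set of admissible $\tilde f$ with $\|\tilde f-f\|_\infty<\delta_n$. Since $f$ is Latin, $\mathcal C^*\subset\mathcal C$. By (4) and Lemmas 1 and 2 below, the reverse inclusion holds with probability at least $1-2n^{-5}$. The estimators are bounded by $C$, so we may replace $\mathcal C$ by $\mathcal C^*$ in (2) and (3).

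Put $\Delta=\bar f-f$. For $\tilde f\in\mathcal C^*$, interpolation between the sup norm and the $C^s$ norm gives $\|\nabla(\tilde f-f)\|_\infty\le C\kappa_n$. Hence
$$0\le\Delta\le\delta_n,\qquad \operatorname{Lip}(\Delta)\le C\kappa_n,\qquad |\bar D-\partial_2f|\le C\kappa_n. \tag{5}$$
Integrating the tail bound of Lemma 2 gives
$$\sup_{x,u}E\Delta^2(x,u)\le C\rho_n^2, \tag{6}$$
which proves the assertion about $\bar f$. With $w(x,u)=g(x)\Delta(x,u)$ we also have
$$\int\bar g^2-\theta=2\iint w+O(\delta_n^2). \tag{7}$$

Let $\mathcal H$ be the $\sigma$-field that records, for each $i\equiv0,1\pmod4$, the parity of point $i$ and, if that point is even, $(X_i,U_i)$. When $\|\tilde f-f\|_\infty<\delta_n$, only the points $j$ and $j+1$ can have level within $1/2$ of an integer $j$. Therefore $\mathcal C^*$ and $\Delta$ are $\mathcal H$-measurable.

Let $\mathcal H'$ be generated by $\mathcal H$ and $X_1,\dots,X_n$. Given $\mathcal H'$, the $U_i$ with $i\equiv2,3\pmod4$ are still independent and uniform on their strata. For $v\le1-1/n$ write $\bar f(x,v)=f(x,v+e(x,v))$, so that
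$$0\le e\le M\Delta=o(1/n),\qquad e=\Delta/\partial_2f+O(\delta_n^2).$$
Only point $j$ can produce the event $A_j$, and by (5),
$$P(A_j\mid\mathcal H')=\tfrac12+O(\kappa_n).$$
On $A_j$, only point $j+1$ can contribute to $Q_j$. It does so when it is odd and $U_{j+1}\le j/n+e(X_{j+1},j/n)$.

Let $\xi_j$ be the indicator that point $j+1$ is odd. It follows that the $Q_j$ are independent given $\mathcal H'$, with
$$E(Q_j\mid\mathcal H')=\frac n2\,\xi_j\{w(X_{j+1},j/n)+O(\delta_n\kappa_n)\},\qquad E(Q_j^2\mid\mathcal H')\le Cn\,\xi_j\Delta(X_{j+1},j/n). \tag{8}$$
Given $\mathcal H$ and all the $\xi_j$, the strata of those $X_{j+1}$ with $\xi_j=1$ are a sample without replacement from the odd strata, and the positions within the strata are independent and uniform. By (6) and (8), $EQ_j^2\le Cn\rho_n$, and so
$$E\Big[\frac{32}{n^2}\sum_{j\in J}\{Q_j-E(Q_j\mid\mathcal H')\}\Big]^2\le\frac{C\rho_n}{n^2}. \tag{9}$$

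It remains to study $S=\sum_{j\in J}\xi_jw(X_{j+1},j/n)$. Let $w_j$ be the average of $w(\cdot,j/n)$ over the odd strata. We use four facts.

* Given $\mathcal H$ and the $\xi_j$, the variables $\xi_j\{w(X_{j+1},j/n)-w_j\}$ have mean zero, variances $O(\delta_n^2)$ and covariances $O(\delta_n^2/n)$.
* Given $\mathcal H$ and $N=\sum_j\xi_j$, the set $\{j:\xi_j=1\}$ is a uniform subset of $J$ of size $N$. So $\sum_j\xi_jw_j$ has conditional mean $(N/|J|)\sum_jw_j$ and conditional variance $O(n\delta_n^2)$.
* $N$ is hypergeometric, and $E(N/|J|-1/2)^2=O(1/n)$.
* By (5), $\sum_jw_j=(n/4)\iint w+O(\kappa_n)$.

Together they give
$$E\Big(\frac{16}nS-2\iint w\Big)^2\le C\Big(\frac{\delta_n^2}n+\frac{\kappa_n^2}{n^2}\Big). \tag{10}$$
Each of $\delta_n^2/n$, $\kappa_n^2/n^2$, $\delta_n^2\kappa_n^2$ and $\delta_n^4$ is $o(\rho_n/n^2)$. Combining (7)–(10), we obtain
$$E(\hat\theta_n-\theta)^2\le C\rho_n/n^2=Cn^{-4(s+1)/(s+2)}.\qquad\square$$

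**Lemma 1** *Let $s>2$ and $f\in\mathcal F_{s,M}$. With probability at least $1-n^{-5}$, every Latin function satisfies $\|G-u\|_\infty\le1/(nL)$.*

PROOF. Put $\eta=1/L$ and $\phi=n(G-u)$. Fix $\beta\in(1/s,1/2)$ and let $b=n^{-\beta}$. Divide the unit square by a grid into closed boxes with sides between $b$ and $3b$, the grid lines being at multiples of $1/n$.

We shall describe $G$ by a code whose length is proportional to the number of boxes on which $\phi$ is not close to an integer. Each such box will supply more evidence against $G$ than it costs to describe.

*Step 1: codes.* Let $\tau$ be a small constant, chosen in Step 2. Call $G$ *steep* if $\|\partial_1G\|_\infty>\tau$. Call it *flat* if it is not steep and $\|G-u\|_\infty\le3\tau$.

A Latin $G$ is steep or flat. Indeed, if it is not steep, then $G(X_i,U_i)$ is within $\tau$ of $G(0,U_i)$, which increases with $i$. Comparing order statistics gives $|G(0,U_i)-i/n|\le\tau+1/n$, and hence $\|G-u\|_\infty\le2\tau+C/n$. For flat $G$, interpolation gives
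$$\|\partial_2G-1\|_\infty\le C\tau^{1/2}. \tag{11}$$

If $G$ is flat, a box is *quiet* when $|\phi-k|\le\eta$ on it for some integer $k$, and *active* otherwise. If $G$ is steep, all boxes are declared active.

Since $nb^s$ is a negative power of $n$, Taylor expansion and rounding of coefficients give, for each box $B$, a polynomial $p_B$ of degree at most $\ell$ with $|\phi-p_B|\le\eta^2$ on $B$. It can be taken from a fixed list of $n^C$ polynomials. The *code* of $G$ consists of its type (steep or flat), its set of active boxes, their polynomials, and the integers $k$ of its quiet boxes.

Adjacent quiet boxes have the same $k$. If there are $m\ge1$ active boxes, the quiet boxes form at most $4m$ connected groups. Hence at most $n^{Cm}$ codes have $m$ active boxes.

Fix such a code and a nonrandom $G_0$ having it, and put $\phi_0=n(G_0-u)$. Every $G$ with this code satisfies
$$n|G-G_0|\le2\eta\ \text{ everywhere},\qquad n|G-G_0|\le2\eta^2\ \text{ on active boxes}. \tag{12}$$

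*Step 2: active boxes cut many strata.* Say that an integer $j$ *splits* $(x,i)$ if the segment $\{x\}\times[(i-1)/n,i/n]$ lies in an active box and
$$nG_0(x,t/n)=j\quad\text{for some }t\in(i-1+\eta^{3/2},\,i-\eta^{3/2}).$$
Let $E_i$ be the set of $x$ for which some integer splits $(x,i)$. We claim that
$$\sum_i|E_i|\ge cmnb^2. \tag{13}$$

Suppose $G_0$ is flat. Let $B$ be active, let $\omega$ be the oscillation of $p_B$ on $B$, and put $\nu=\min\{1,\max(\omega,\eta)\}$. We first show that for some $c_1>0$ depending only on $s$,
$$\operatorname{dist}(p_B,\mathbb Z)\ge c_1\nu\quad\text{on a subset of $B$ of area at least }cb^2. \tag{14}$$

As $B$ is active and connected, $\operatorname{dist}(\phi_0,\mathbb Z)>\eta$ somewhere in $B$. If $\omega\le\eta/2$, then $\operatorname{dist}(p_B,\mathbb Z)\ge\eta/3$ throughout $B$, and (14) holds.

If $\omega>\eta/2$, rescale $B$ to the unit square. By equivalence of norms on polynomials modulo constants, there is a subsquare of side $c$ on which one partial derivative of $p_B$ has modulus between $c\omega$ and $C\omega$. On each segment across the subsquare in that direction, the set where $\operatorname{dist}(p_B,\mathbb Z)<c_1\nu$ has length at most $C(\omega+1)c_1\nu/\omega\le Cc_1$. Taking $c_1$ small proves (14).

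On a vertical interval of length $4/n$ in $B$, the oscillation of $\phi_0$ is at most
$$\min\{C\omega/(nb)+2\eta^2,\ C\tau^{1/2}\}.$$
This is at most $c_1\nu/4$. For $\omega\le1$ use the first term. For $\omega>1$ use the second, choosing $\tau$ small, and also small enough that (11) gives $\partial_2G_0\ge1/2$.

Each point of the set in (14) thus lies in such an interval on which $\operatorname{dist}(\phi_0,\mathbb Z)\ge c_1\eta/2>\eta^{3/2}$. At some interior point $(x,t/n)$ of the interval, $nG_0$ takes an integer value $j$. There $t=j-\phi_0(x,t/n)$, so $j$ splits $(x,\lceil t\rceil)$. Every point of the sets in (14) is therefore within vertical distance $4/n$ of a split segment. This gives $cmb^2\le(C/n)\sum_i|E_i|$, which is (13).

Now suppose $G_0$ is steep. Then $|\partial_1G_0|\ge\tau/2$ on a square of side $c$. For at least $cn$ integers $j$, the curve $t=t_j(x)$ defined by $nG_0(x,t/n)=j$ runs through this square over an $x$-interval of length $c$, with $cn\le|t_j'|\le Cn$. So $\operatorname{dist}(t_j(x),\mathbb Z)>1/4$ on a set of measure at least $c$. No pair $(x,i)$ is split by more than $C$ integers. Hence $\sum_i|E_i|\ge cn$, and (13) follows because $mb^2\le1$.

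*Step 3: the positions $X_i$.* We use Proposition 1.1 of Chatterjee (2007): if $0\le a_{ik}\le1$ and $V=\sum_ia_{i\pi(i)}$, then for $t\ge0$,
$$P(|V-EV|\ge t)\le2\exp\{-t^2/(4EV+2t)\}.$$
Apply it with $a_{ik}=P(X_i\in E_i\mid\pi(i)=k)$, and then apply Chernoff's bound given $\pi$. By (13), outside an event of probability $3e^{-cmnb^2}$, at least $cmnb^2$ of the pairs $(X_i,i)$ are split.

For an integer $j$, let $I_j$ be the set of $i$ such that $|nG_0(X_i,u)-j|\le1$ for some $u$ in stratum $i$. By (4), $I_j$ is empty for $|j|>Cn$, and $\sum_iP(i\in I_j)\le C$. Moreover there is a constant integer $q$ such that $I_j\cap I_{j'}=\emptyset$ whenever $|j-j'|\ge q$. Call $j$ *crowded* if $|I_j|>L$. We claim that for integers $y\ge L$,
$$P\Big(\Big|\bigcup_{j\ \mathrm{crowded}}I_j\Big|\ge y\Big)\le e^{-y}. \tag{15}$$

On this event, some set of at most $y'=\lceil qy/L\rceil$ integers has $|\bigcup I_j|\ge y$. Take all the crowded integers if there are at most $y'$ of them, and any $y'$ of them otherwise. There are at most $(Cn)^{y'}\le C^y$ such sets. Any $y$ of the $X_i$ have joint density at most $n^y(n-y)!/n!\le e^y$. So for a given set the probability is at most $e^y(Cy')^y/y!\le(C/L)^y$. This proves (15).

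Apply (15) with $y$ a small multiple of $mnb^2$. Outside an event of probability $4e^{-cmnb^2}$, at least $cmnb^2$ split pairs have their index in no crowded $I_j$. An uncrowded integer splits at most $L$ of the pairs. We thus obtain at least $cmnb^2/L$ uncrowded integers $j$, with pairwise disjoint sets $I_j$, each of which splits some pair $(X_i,i)$.

*Step 4: the positions $U_i$.* Condition on the $X_i$. Take one of these integers $j$, and let it split $(X_{i_0},i_0)$. For a Latin $G$, the number of levels not exceeding $j$ must equal $\min\{n,\max(j,0)\}$.

With probability at least $(1-C\eta)^L\ge c$, all $i\in I_j\setminus\{i_0\}$ satisfy $|nG_0(X_i,U_i)-j|>2\eta$. By (12), the points other than $i_0$ then make the same contribution to the count for every $G$ with the given code. Independently, each of the events
$$nG_0(X_{i_0},U_{i_0})>j+2\eta^2,\qquad nG_0(X_{i_0},U_{i_0})<j-2\eta^2$$
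has probability at least $\eta^{3/2}/2$. By (12), on one of these two events the count is wrong for every $G$ with the code.

We have found an event of probability at least $c\eta^{3/2}$, depending only on $(U_i)_{i\in I_j}$, which excludes the code. These events are independent for different $j$. Hence
$$P(\text{some Latin function has the given code})\le5\exp(-cmnb^2\eta^{5/2}).$$
Since $nb^2=n^{1-2\beta}$ is a positive power of $n$, the sum over all codes with $m\ge1$ is at most $n^{-5}/2$.

Finally, let $G$ be Latin with no active box. Then $|\phi-k|\le\eta$ on the whole square for a single integer $k$. The differences $\lceil nG(X_i,U_i)\rceil-i$ sum to zero. Each lies in $\{k-1,k,k+1\}$, and equals $k$ if $\operatorname{dist}(nU_i,\mathbb Z)>\eta$. With probability $1-(2\eta)^n$ there is at least one such $i$, and then $k=0$. $\square$

**Lemma 2** *Let $s>2$ and $f\in\mathcal F_{s,M}$, and let $\mathcal A$ be the set of admissible functions with $\|G-u\|_\infty\le1/(10n)$. If $\rho_n\le\rho\le1/n$ and $B\subset[0,1]^2$ is a square of side $\rho^{1/s}$, then*
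$$P\Big(\sup_{\mathcal A}\sup_B|G-u|>C\rho\Big)\le C\exp\{-c(\rho/\rho_n)^{1+2/s}\}.$$
*Consequently, with probability at least $1-n^{-5}$, every member of $\mathcal A$ has $\|G-u\|_\infty<\delta_n$ and $\|\tilde f-f\|_\infty<\delta_n$.*

PROOF. Put $r=\rho^{1/s}$ and $h=G-u$. Divide $B$ into $k^2$ equal subsquares, where $k$ is a constant chosen below. A multiple $j$ of 4, with $0<j<n$, is an *upper witness* for a subsquare if the points $j$ and $j+1$ are even, $(X_j,U_j)$ lies in the subsquare, and
$$j-n\rho<nU_j<j,\qquad j+\tfrac1{10}<nU_{j+1}<j+\tfrac25.$$
For any member of $\mathcal A$, the level of point $j+1$ then lies in $(j,j+\frac12)$, and the level of point $j$ is below $j+\frac1{10}$. Admissibility forces the latter to be below $j$, so $h(X_j,U_j)<\rho$. Interchanging the roles of the two points and reflecting about $j$ defines a *lower witness*, which gives a point of the subsquare with $h>-\rho$.

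At least $cnr$ even strata lie in the horizontal range of a subsquare. Examine successively $c'nr$ multiples $j$ of 4 whose two adjacent strata lie in its vertical range, with $c'$ so small that half of those even strata always remain unused. Given the earlier pairs, each $j$ is an upper witness with probability at least $cr\cdot n\rho$. So there is no upper witness with probability at most
$$\exp(-cn^2r^2\rho)=\exp\{-c(\rho/\rho_n)^{1+2/s}\}.$$
The same holds for lower witnesses.

If every subsquare has both witnesses, then by continuity each contains a point where $|h|\le\rho$. The Taylor polynomial $p$ of $h$ satisfies $|h-p|\le Cr^s=C\rho$ on $B$. Markov's inequality for polynomials gives
$$\sup_B|p|\le C\rho+(C/k)\sup_B|p|.$$
Choosing $k$ large proves the first assertion. For the second, take $\rho$ to be a small multiple of $\delta_n$, cover the unit square by $O(n)$ squares, and use (4). $\square$

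PROOF OF COROLLARY 1. By Lemmas 1 and 2, with probability at least $1-2n^{-5}$ every Latin function has $\|G-u\|_\infty<\delta_n$. The permutation $i\mapsto\lceil nG(X_i,U_i)\rceil$ then moves each index by at most one, so it is a product of disjoint adjacent transpositions. It can exchange $j$ and $j+1$ only if both $U_j$ and $U_{j+1}$ are within $\delta_n$ of $j/n$, which has probability $(n\delta_n)^2$. Hence $EN_n\le2n^3\delta_n^2+2n^{-4}$. $\square$

PROOF OF THEOREM 3. Now $1<s<2$. Put
$$b=1/\lceil n^{1/(2s)}\rceil,\qquad a=c_0b^s,\qquad K=b^{-2},$$
and let $B$ range over the $K$ squares of the grid of mesh $b$.

We first construct a random function that conceals the strata. Let $\chi$ be smooth, supported in $(-1,1)^2$ and equal to 1 on $[-\frac12,\frac12]^2$. Define
$$\zeta(z)=L^{-3}\sum_r\sum_vr^s\gamma_{r,v}\,\chi(z/r-v),\qquad z\in[0,1]^2. \tag{16}$$
Here $r$ runs over the powers of 2 in $[1/n,b]$, $v$ runs over the points of $\mathbb Z^2$ with $rv\in[0,1]\times[r,1-r]$, and the $\gamma_{r,v}$ are independent standard normal variables. The function $\zeta$ vanishes at $u=0$ and $u=1$. The event $\Omega$ that all $|\gamma_{r,v}|\le L$ has probability at least $3/4$, and on it
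$$\|\zeta\|_s\le C/L,\qquad \|\nabla\zeta\|_\infty\le Cb^{s-1}/L^2,\qquad \|\zeta\|_\infty\le Cb^s/L^2. \tag{17}$$

Let $\zeta$ be conditioned on $\Omega$. Let $\varepsilon_B$ and $\sigma_B$ be uniform signs, independent of each other and of $\zeta$. With $\alpha=\partial_2\psi$ and $\omega=\partial_2^2\psi$, put
$$T(x,u)=u+a\sum_B\varepsilon_B\omega_B(x,u)+\zeta(x,u),$$
$$f(x,u)=T(x,u)+a\sum_B\sigma_B\alpha_B(x,T(x,u)).$$
Both $\|T-u\|_s$ and $\|f-u\|_s$ are at most $Cc_0+o(1)$, so $T$ and $f$ belong to $\mathcal F_{s,M}$ when $c_0$ is small.

Reveal $\sigma$ to the statistician. The data are then equivalent to $\sigma$ together with the unordered set $\mathcal D=\{(X_i,T(X_i,U_i))\}$, and $\sigma$ is independent of $(T,\mathcal D)$.

Condition on the ordered values $x_1<\dots<x_n$ of the $X_i$. Let $\bar q_\varepsilon$ be the density on $[0,1]^n$ of the corresponding values of $T$, given $\varepsilon$ and averaged over $\zeta$. Comparison with the uniform density and Jensen's inequality bound the conditional mutual information between $\varepsilon$ and $\mathcal D$ by
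$$\max_\varepsilon\int\bar q_\varepsilon\log\bar q_\varepsilon\le\max_\varepsilon\log\int\bar q_\varepsilon^2 .$$

In the notation of Lemma 3 below, $\int\bar q_\varepsilon^2=E\int q_1q_2$, where $T_1$ and $T_2$ have the same $\varepsilon$ and independent copies of $\zeta$. By (17) that lemma applies with $\kappa=Cc_0b^{s-1}$, and then $n\kappa^2\le Cc_0^2K$. For fixed $\varepsilon$ and $T_2$, its quantity $\Gamma$ has the form treated in Lemma 4 below. Removing the conditioning on $\Omega$ costs a factor of at most $4/3$. Therefore
$$\log\int\bar q_\varepsilon^2\le Cc_0^2K+CL^4n^{1/2}.$$
Since $K\ge n^{1/s}$ and $s<2$, the right side is at most $(K/2)\log2$ for small $c_0$.

It follows that the conditional entropies of the $\varepsilon_B$ given $\mathcal D$ sum to at least $(K/2)\log2$. A sign with variance $v$ has entropy at most $v^{1/2}\log2$. By the Cauchy–Schwarz inequality,
$$\sum_BE\operatorname{Var}(\varepsilon_B\mid\mathcal D)\ge K/4. \tag{18}$$

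To bound the risk for $f$, use $T$ itself as the unknown function. The $\omega_B$ are orthogonal with squared norm $b^2\|\omega\|_2^2$, and by (17),
$$\iint(T-u)\,\omega_B=ab^2\{\varepsilon_B\|\omega\|_2^2+o(1)\} \tag{19}$$
uniformly. By (18) and Bessel's inequality, the Bayes risk is at least $cKa^2b^2=ca^2\ge c/n$.

For $\theta$ we use the prior on $f$. Since $\alpha_B$ and $\omega_B$ integrate to zero in $u$,
$$\|g-\tfrac12\|_\infty\le\|\zeta\|_\infty+Ca^2/b=o(a).$$
Hence
$$\theta=\frac14+\iint\zeta+a\sum_B\sigma_BR_B+o(a^2),\qquad R_B=\iint\alpha_B(x,T(x,u))\,dx\,du.$$
We have $\partial_2\alpha_B=\omega_B/b$. In the Taylor expansion of $\alpha_B(x,T)$ about $(x,u)$, the remainder is $O(a^2/b^2)$ and is supported on a set of area $O(b^2)$. So (19) gives
$$R_B=ab\{\varepsilon_B\|\omega\|_2^2+o(1)\}.$$
Averaging over $\sigma$ removes all cross terms from the posterior variance. By (18),
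$$E\operatorname{Var}\Big(\iint\zeta+a\sum_B\sigma_BR_B\ \Big|\ \mathcal D,\sigma\Big)\ge a^2\sum_BE\operatorname{Var}(R_B\mid\mathcal D)\ge ca^4 .$$
The term $o(a^2)$ does not affect this order, so the Bayes risk for $\theta$ is at least $ca^4\ge cn^{-2}$. $\square$

**Lemma 3** *For $\nu=1,2$ let $T_\nu=u+h_\nu$, where $h_\nu\in C^1([0,1]^2)$ vanishes at $u=0,1$ and has both partial derivatives bounded in modulus by $\kappa\le1/2$. Let $F_\nu(x,\cdot)$ be the inverse of $T_\nu(x,\cdot)$. Fix $x_i$ in stratum $i$. Let $q_\nu$ be the density of $(T_\nu(x_i,V_i))_{i\le n}$, where $V_1,\dots,V_n$ are the $U_i$ in random order. Then*
$$\log\int q_1q_2\le4n\kappa^2+Cn^{1/2}+CLn\Gamma,$$
*where, for an absolute constant $C_1$, $\Gamma$ is the Lebesgue measure of the set of $(x,x',u)\in[0,1]^3$ such that*
$$|T_1(x,u)-T_2(x,F_2(x',T_1(x',u)))|\le C_1/n.$$

PROOF. Put $p_\nu=\partial_2F_\nu$, so that $2/3\le p_\nu\le2$, $|p_\nu-1|\le2\kappa$ and $\int p_\nu(x,z)\,dz=1$. Define
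$$W(i,j,k)=\int_0^1p_1(x_i,z)p_2(x_i,z)\,1\{\lceil nF_1(x_i,z)\rceil=j,\ \lceil nF_2(x_i,z)\rceil=k\}\,dz.$$
The density of $(V_i)$ equals $n^n/n!$ on the set where the strata are distinct. Hence
$$\int q_1q_2=(n^n/n!)^2Z\le e^{2n}Z,\qquad Z=\sum\prod_{j=1}^nW(i_j,j,k_j), \tag{20}$$
the sum being over all pairs of permutations $(i_j)$ and $(k_j)$.

Put $P_{jk}=\sum_iW(i,j,k)$ and $m_j=\sum_kP_{jk}$. Changes of variable give
$$\frac2{3n}\le\sum_kW(i,j,k)\le\frac2n,\qquad \sum_jW(i,j,k)\le\frac2n,\qquad \sum_jm_j\le n(1+4\kappa^2). \tag{21}$$
For the last bound, note that $\int p_1p_2=1+\int(p_1-1)(p_2-1)$.

Let
$$\Psi(y)=\int_0^1\log(1+y/t)\,dt=(1+y)\log(1+y)-y\log y.$$
This function is increasing, $\Psi(1)=\log4$, and $\Psi(y)\le CLy+1/n$ on $[0,1]$. Set
$$\lambda_{jk}=\Psi(\min\{1,6P_{jk}\}),\qquad \tilde W(i,j,k)=e^{\lambda_{jk}}W(i,j,k),$$
and form $\tilde P_{jk}$ and $\tilde m_j$ from $\tilde W$. Since $W\le\tilde W\le4W$ and $2/3\le m_j\le2$,
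$$\Psi(\tilde P_{jk}/\tilde m_j)\le\lambda_{jk},\qquad \sum_j\tilde m_j\le n(1+4\kappa^2)+CL\sum_{j,k}P_{jk}^2+C. \tag{22}$$

Choose the pair of permutations at random, with probability proportional to its term in $Z$. If $H$ is its entropy, then
$$\log Z=H+\sum_jE\log W(i_j,j,k_j).$$
Take independent uniform variables $t_j$ on $[0,1]$, and reveal the pairs $(i_j,k_j)$ in decreasing order of $t_j$. Let $S_j$ be the sum of $\tilde W(i,j,k)$ over those $(i,k)$ for which neither $i$ nor $k$ has been used before $j$ is reached. The chain rule and Gibbs' inequality give $H\le\sum_jE\log\{S_j/\tilde W(i_j,j,k_j)\}$. Thus
$$\log Z\le\sum_jE(\log S_j-\lambda_{jk_j}). \tag{23}$$

Condition on the permutations and on $t_j=t$. A pair $(i,k)$ is available with probability $t^2$ unless $k=k_j$, or $i=i_j$, or $(i,k)=(i_l,k_l)$ for some $l$. If $k=k_j$ and $i\ne i_j$, the probability is $t$. So the conditional mean of $S_j$ is at most
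$$t^2\tilde m_j+t\tilde P_{jk_j}+e_j,\qquad e_j=\frac8n+\sum_l\tilde W(i_l,j,k_l),$$
and $\sum_je_j\le16$ by (21).

We apply Jensen's inequality and integrate over $t$, using $\log(1+y+y')\le\log(1+y)+\log(1+y')$ and $\int_0^\infty\log(1+y/t^2)\,dt\le4y^{1/2}$. Given the permutations, the mean of $\log S_j$ is then at most
$$\log\tilde m_j-2+\Psi(\tilde P_{jk_j}/\tilde m_j)+4(e_j/\tilde m_j)^{1/2}.$$
By (22), the third term is cancelled by $\lambda_{jk_j}$ in (23). The last terms sum to at most $Cn^{1/2}$. Using $\log\tilde m_j\le\tilde m_j-1$, (20) and (22), we obtain
$$\log\int q_1q_2\le4n\kappa^2+Cn^{1/2}+CL\sum_{j,k}P_{jk}^2.$$

Finally, $\sum_{j,k}P_{jk}^2=\sum_{i,i',j}\sum_kW(i,j,k)W(i',j,k)$, and each inner sum is at most $4/n^2$. The maps $T_\nu$ and $F_\nu$ are Lipschitz with absolute constants. So if an inner sum is nonzero, the whole product of the strata $i$, $i'$ and $j$ lies in the set defining $\Gamma$. Therefore $\sum_{j,k}P_{jk}^2\le4n\Gamma$. $\square$

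**Lemma 4** *Let $1<s<2$, and let $\zeta$ be the Gaussian field (16), without conditioning. For a nonrandom measurable function $\Lambda$, let $\Gamma$ be the Lebesgue measure of the set of $(x,x',u)\in[0,1]^3$ such that*
$$|\zeta(x,u)-\Lambda(x,x',u,\zeta(x',u))|\le C_1/n. \tag{24}$$
*Then for each constant $C_2$ there is a constant $C$, not depending on $\Lambda$, such that*
$$E\exp(C_2Ln\Gamma)\le\exp(CL^4n^{1/2}).$$

PROOF. The moment $E\Gamma^m$ is the integral, over $m$ triples $(x_l,x_l',u_l)$, of the probability that (24) holds for all of them. Let $d_l$ be the sup distance from $(x_l,u_l)$ to the nearest of the points $(x_k,u_k)$, $(x_k',u_k)$ with $k<l$, with $d_1=1$. Put
$$D_l=\min\{b,\ u_l,\ 1-u_l,\ |x_l-x_l'|,\ d_l\}.$$

If $D_l\ge4/n$, choose a power of two $r\in(D_l/4,D_l/2]$, and a point $rv$ of the grid in (16) nearest to $(x_l,u_l)$. The variable $\gamma_{r,v}$ enters $\zeta(x_l,u_l)$ with coefficient $L^{-3}r^s$. It enters neither $\zeta(x_l',u_l)$ nor the values of $\zeta$ at the earlier points. Conditioning on all the other normal variables shows that, given the earlier events, the $l$th event has probability at most
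$$\min\{1,\ CL^3/(nD_l^s)\}. \tag{25}$$
If $D_l<4/n$, then (25) equals 1 and the bound is trivial.

We integrate (25) over the $l$th triple, treating the five terms in $D_l$ separately. The term $b$ contributes at most $CL^3n^{-1/2}$. Each of the next three contributes at most $CL^3n^{-1/s}\le CL^3n^{-1/2}$. Because $s<2$,
$$\iint d_l^{-s}\,dx_l\,du_l\le m^{s/2}+2m\int_{\|z\|_\infty\le m^{-1/2}}\|z\|_\infty^{-s}\,dz\le Cm^{s/2}.$$
Integrating out the triples in reverse order gives
$$E(n\Gamma)^m\le\{CL^3(n^{1/2}+m^{s/2})\}^m.$$
Consequently
$$E\exp(C_2Ln\Gamma)\le\exp(CL^4n^{1/2})+\sum_{m\ge1}(CL^4m^{s/2-1})^m.$$
The last series is at most $\exp(CL^{8/(2-s)})$, which is smaller than the first term for large $n$. $\square$
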